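# ON THE SCOPE OF THE SECOND THEOREM OF WELFARE ECONOMICS WITH MULTI-PERIOD STOCK MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a finite event tree with one commodity per node, stock markets, and firms that follow the first-order Drèze Criterion. Bonnisseau and Lachiri obtained the Second Theorem of Welfare Economics in this model for two periods. We determine how far it extends. Suppose that there are at least two consumers, that preferences are smooth, and that production sets are compact with Lipschitz supply. Then almost every constrained optimal consumption allocation can be decentralized, for almost all endowments of consumers and firms, in exactly two cases: either there are two periods, or short sales are allowed and no node before the last trading date has more successors than there are firms. We also give dimension bounds. They show that, when enough markets are missing, almost every such economy has no decentralizable optimum at all. Finally, let preferred sets be open, convex and monotone, let every consumer desire the initial good, and let production sets be merely closed. Then, at any horizon, every constrained optimum is decentralized once anonymous linear fees on future shareholdings are charged at the initial date.

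**Key words:** *second theorem of welfare economics, incomplete markets, Drèze criterion, extremal principle, semi-algebraic sets*

**Mathematics Subject Classification:** 91B50, 49J52, 90C29, 14P10

## 1 Introduction

Mathematically, this paper compares two sets: the solutions of a non-convex multi-objective problem, and the solutions of a system of equilibrium conditions. We describe the first by the extremal principle, and we measure the overlap of the two by counting dimensions.

Our starting point is Bonnisseau–Lachiri [3]. There, a Social Planner may redistribute freely at the initial date, but must finance all later net trades on the stock markets, at prices of his choice. This notion of optimality descends from Diamond [5] and Drèze [8]. (See also [2] and Magill–Quinzii [13].) Theorem 4.6 of [3] decentralizes constrained optima when there are two periods, and an example shows that this statement fails with three.

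We have two aims: (1) to find an anonymous instrument that restores the theorem at every horizon, and (2) to decide exactly when lump-sum transfers alone suffice.

For aim (1), one linear fee per stock and per intermediate node is enough. It is paid at the initial date, and later budget constraints are untouched (Theorem 4.3). Preferred sets must be open, convex and monotone, and every consumer must desire the initial good. Production sets need only be closed. With two periods there are no fees, and we recover the conclusion of [3]; Remark 4.4 explains why two of its hypotheses have to be strengthened.

This part is short, because the fees are the multipliers called short-term values in [3]. The idea of pricing the right to trade in advance is due to Kilenthong–Townsend [11], in a model with a continuum of agents who choose among exchanges. Citanna–Polemarchakis–Tirelli [4] use anonymous taxes to improve upon an equilibrium, rather than to reach a given optimum.

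Aim (2) is not settled by the example of [3]. As we show at the end of Section 4, its consumption and production plans *are* those of an equilibrium, with other portfolios. So we ask which optimal consumption allocations can be decentralized, whatever the portfolios. Let there be $I\ge2$ consumers and $J$ firms. Among the nodes that precede the last trading date, let $\beta$ be the largest number of successors and $\delta$ the total number of missing markets. Our main result, Theorem 4.6, assumes smooth preferences and compact production sets with Lipschitz supply. For almost all endowments of consumers and firms:

- if short sales are allowed and $J\ge\beta$, the optima that *cannot* be decentralized have dimension at most $I-2-(J-\beta)$;
- if $J<\beta$, with or without short sales, the optima that *can* be decentralized have dimension at most $I-1-\delta\min\{J,I-1\}$.

A negative bound means that the set is empty. We also show that the optima have positive $(I-1)$-dimensional measure on an open set of economies, and that a ban on short sales causes failure on an open set as soon as there are three periods. This yields the necessary and sufficient condition of Corollary 4.7.

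The proof uses optimality conditions that sharpen those of [3] (Theorem 3.4). They come from an observation about the Planner's prices: a tiny trade at a huge price produces a finite transfer.

Two lines of earlier work are close to Theorem 4.6. The comparison of the number of securities with the number of successors goes back to Kreps [12] and Magill–Shafer [14], where it gives dynamically complete markets. Here the last period may be arbitrarily incomplete.

Generic constrained inefficiency was established for two periods and several commodities by Geanakoplos–Polemarchakis [10] and, with production, by Geanakoplos–Magill–Quinzii–Drèze [9]. For retrading in one-good exchange economies, see Chapter 4 of [13]. As in [9], we keep preferences and technologies fixed. The idea of confining efficient equilibria to a small part of the equilibrium set appears in Tirelli [18]. Without transfers, efficiency may fail even with one good and two periods (Dierker–Dierker–Grodal [6]). To our knowledge, the exact classification and the dimension bounds above are new.

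Section 2 gathers the mathematical tools. Section 3 presents the model and the optimality conditions. Section 4 contains the decentralization results, and Section 5 the longer proofs.

## 2 The Extremal Principle and Dimension Estimates

We write $N_C(c)$ for the limiting normal cone to a closed set $C$ at $c$. It depends only on $C$ near $c$, it commutes with Cartesian products, and it is the cone of convex analysis when $C$ is convex [17, Chapter 6]. We use the smooth case of the extremal principle [3, Theorem 2.4], which originates with Cornet and Rockafellar and is closely related to the work of Mordukhovich.

**Theorem 2.1.** *Let $C\subset\mathbb R^n$ be closed and $F:\mathbb R^n\to\mathbb R^m$ continuously differentiable. If $c\in C$ and $F(c)$ is a boundary point of $F(C)$, then $-\nabla(\pi\cdot F)(c)\in N_C(c)$ for some $\pi\ne0$.*

Below, $\mathcal H^s$ is Hausdorff measure and $\dim$ is Hausdorff dimension. A set of negative dimension is empty. An upper bound on dimension is preserved by countable unions and by locally Lipschitz images. For the next facts, see [1, Chapter 2] and [7, Chapter 4].

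**Proposition 2.2.** *Semi-algebraic sets are stable under finite Boolean operations, projections and closure. Let $S$ be non-empty and semi-algebraic.*

(a) *If a coordinate projection of $S$ has dimension at most $d$, and all its fibers in $S$ have dimension at most $d'$, then $\dim S\le d+d'$.*

(b) *$\dim\overline S=\dim S$ and $\dim(\overline S\setminus S)<\dim S$.*

By (b), some point of $S$ lies outside the closure of $\overline S\setminus S$. Such a point has a compact neighborhood $U$ with $S\cap U$ closed.

**Proposition 2.3.** *Let $E\subset\mathbb R^n\times\mathbb R^m$ satisfy $\dim E\le n+d$. Then, for almost every $\omega\in\mathbb R^n$, the section $E_\omega$ has dimension at most $d$.*

*Proof.* If $d<0$, the projection of $E$ on $\mathbb R^n$ is Lebesgue null. Otherwise, apply Eilenberg's inequality $\int^*\mathcal H^s(E_\omega)\,d\omega\le c\,\mathcal H^{n+s}(E)$ [16, Theorem 7.7] with $s=d+1/k$, $k=1,2,\dots$ □

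## 3 Constrained Pareto Optimal Allocations

Let $\mathfrak D$ be a finite event tree with root $\xi_0$ and dates $0,\dots,T$, where $T\ge1$. The nodes of date $t$ form $\mathfrak D_t$, and $\mathfrak D_T$ is the set of terminal nodes. Put
$$\mathfrak D^+=\mathfrak D\setminus\{\xi_0\},\qquad \mathfrak D_-=\mathfrak D\setminus\mathfrak D_T,\qquad \mathfrak D^\circ=\mathfrak D^+\cap\mathfrak D_-.$$
Nodes of $\mathfrak D^\circ$ are *intermediate*, and nodes of date at most $T-2$ are *early*. The predecessor of $\xi$ is $\xi^-$. Its immediate successors form the set $\xi^+$, of cardinality $b(\xi)$. We write $\zeta\ge\xi$ if $\zeta$ is in the subtree starting at $\xi$, and $1_\xi$ for the unit vector of $\xi$. Define
$$\beta=\max_{\xi\text{ early}}b(\xi),\qquad \delta=\sum_{\xi\text{ early}}\max\{b(\xi)-J,0\},$$
with $\beta=\delta=0$ if $T=1$.

There is one commodity per node. Consumer $i=1,\dots,I$ has a consumption set $X^i\subset\mathbb R^{\mathfrak D}$ and an endowment $e^i$. At $x\in X=\prod_iX^i$, his strictly preferred set is $\mathcal P^i(x)\subset X^i$. Firm $j=1,\dots,J$ has a closed production set $Y^j\subset\mathbb R^{\mathfrak D}$. We put $Y=\prod_jY^j$ and $y(\xi)=(y^j(\xi))_j$. We also put $H=\{\theta\in\mathbb R^I\mid\sum_i\theta^i=0\}$.

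Shareholdings lie in a set $A$, which is $\mathbb R_+$ if short sales are forbidden and $\mathbb R$ if they are allowed. Let $\mathcal A$ be the set of families $a=(a^i_j(\xi))$, $\xi\in\mathfrak D_-$, with entries in $A$ and $\sum_ia^i_j(\xi)=1$. The initial shares $a^i_j(\xi_0^-)$ are given and also sum to one.

A *stock price* is an element $q\in(\mathbb R^J)^{\mathfrak D}$ that vanishes on $\mathfrak D_T$. The financial income of consumer $i$ is
$$z^i(\xi;q,a,y)=(q(\xi)+y(\xi))\cdot a^i(\xi^-)-q(\xi)\cdot a^i(\xi),$$
where the last term is absent at terminal nodes. For $a\in\mathcal A$, these incomes add up to $\sum_jy^j(\xi)$.

It is convenient to let the Planner redistribute freely on a set $K$ of nodes.

**Definition 3.1.** Let $\xi_0\in K\subset\mathfrak D_-$. An element $(x,a,y)\in X\times\mathcal A\times Y$ is *$K$-feasible*, and is *financed* by the stock price $q$, if
$$\sum_i(x^i-e^i)=\sum_jy^j,\tag{3.1}$$
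$$x^i(\xi)-e^i(\xi)=z^i(\xi;q,a,y)\quad\text{for all }i\text{ and all }\xi\notin K.\tag{3.2}$$
It is *$K$-optimal* if, in addition, no $K$-feasible $(x',a',y')$ has $x'^i\in\mathcal P^i(x)$ for all $i$. For $K=\{\xi_0\}$ we say *constrained feasible* and *constrained Pareto optimal*.

Outside $K$, (3.1) follows from (3.2). So the case $K=\{\xi_0\}$ is that of [3].

**Assumption P** (at $\bar x$). For each $i$, the set $P^i=\mathcal P^i(\bar x)$ is open in $\mathbb R^{\mathfrak D}$ and convex, $\bar x^i\in\overline{P^i}$, $P^i+\mathbb R^{\mathfrak D}_+\subset P^i$, and $\bar x^i+r1_{\xi_0}\in P^i$ for some $r>0$.

The next proposition adapts Theorem 3.4 of [3] to a general $K$ and to both choices of $A$. It is proved in Section 5.

**Proposition 3.2.** *Let $(\bar x,\bar a,\bar y)$ be $K$-optimal and financed by $\bar q$, and let Assumption P hold. There exist $\pi^i\in\mathbb R_+^{\mathfrak D}$ with $\pi^i(\xi_0)=1$, and $v(\xi)\in\mathbb R^J$ for $\xi\in\mathfrak D_-$, such that:*

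(i) *$\pi^i\cdot x^i>\pi^i\cdot\bar x^i$ for all $i$ and all $x^i\in P^i$;*

(ii) *for all $j$, the Drèze price $p^j(\xi)=\sum_i\pi^i(\xi)\bar a^i_j(\xi^-)$, $\xi\in\mathfrak D$, belongs to $N_{Y^j}(\bar y^j)$;*

(iii) *$\sum_i\pi^i(\xi)\big(\bar a^i(\xi^-)-\bar a^i(\xi)\big)=0$ for all $\xi\in\mathfrak D^\circ$;*

(iv) *for all $i$, $j$ and $\xi\in\mathfrak D_-$,*
$$v^j(\xi)+\pi^i(\xi)\bar q^j(\xi)\ge\sum_{\eta\in\xi^+}\pi^i(\eta)\big(\bar q^j(\eta)+\bar y^j(\eta)\big),$$
*with equality if $\bar a^i_j(\xi)\ne0$ or $A=\mathbb R$;*

(v) *$\pi^i(\xi)$ does not depend on $i$ when $\xi\in K$.*

Call a stock price $q$ *spanning* for $y$ if, at every early node $\xi$, the vectors $q(\eta)+y(\eta)$, $\eta\in\xi^+$, are linearly independent. When $J\ge\beta$, spanning prices are dense for every $y$.

**Lemma 3.3.** *Let $A=\mathbb R$, let $(x,a,y)$ be $\mathfrak D_-$-feasible, and let $q$ be spanning for $y$. There is $a'\in\mathcal A$, equal to $a$ on $\mathfrak D_{T-1}$, such that $(x,a',y)$ is constrained feasible and financed by $q$.*

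*Proof.* Equations (3.2) already hold at terminal nodes. We proceed backwards. At an early node $\xi$, choose $a'^i(\xi)$ for $i\ge2$ so that
$$(q(\eta)+y(\eta))\cdot a'^i(\xi)=x^i(\eta)-e^i(\eta)+q(\eta)\cdot a'^i(\eta)\qquad(\eta\in\xi^+).$$
This is possible by linear independence. Give the remaining shares to consumer 1. His equations then follow from (3.1). □

Some results require the usual smoothness conditions.

**Assumption U.** For each $i$, $X^i=\mathbb R^{\mathfrak D}_{++}$ and preferences are represented by a $C^2$ function $u^i$ of own consumption. Its gradient is strictly positive, its Hessian is negative definite on the hyperplane orthogonal to the gradient, and the sets $\{u^i\ge u^i(x^i)\}$ are closed in $\mathbb R^{\mathfrak D}$.

Under U, Assumption P holds at every allocation, and (i) forces $\pi^i$ to be the gradient of $u^i$, normalized to lie in $\Pi=\{\pi\gg0\mid\pi(\xi_0)=1\}$. Moreover, for $\pi\in\Pi$ and $w$ in the open interval $u^i(X^i)$, the expenditure $\pi\cdot x^i$ has a unique minimizer $\chi^i(\pi,w)$ on $\{u^i\ge w\}$. This compensated demand is $C^1$, and it is the inverse of $x^i\mapsto(\pi^i,u^i(x^i))$. (See [15, Chapter 2].)

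For $a\in\mathcal A$ and $\xi\in\mathfrak D^\circ$, the *trade matrix* $D(\xi)$ is the $I\times J$ matrix with rows $a^i(\xi^-)-a^i(\xi)$. Its columns lie in $H$. We can now state the additional optimality conditions, whose proof is in Section 5.

**Theorem 3.4.** *Let $(\bar x,\bar a,\bar y)$ be constrained Pareto optimal, and let Assumption P hold.*

(a) *If $J\ge I-1$, or if $A=\mathbb R$ and $J\ge\beta$, the allocation is $\mathfrak D_-$-optimal. Hence the state prices $\pi^i$ can be chosen to coincide at all non-terminal nodes.*

(b) *Under Assumption U, at each $\xi\in\mathfrak D^\circ$, either $D(\xi)$ has rank $J$ or $\pi^1(\xi)=\dots=\pi^I(\xi)$.*

Condition (iii) says nothing at a node without trade. Together with (b), it gives at least $\min\{J,I-1\}$ independent linear restrictions on $(\pi^i(\xi))_i$ at every intermediate node.

## 4 Equilibrium Allocations and the Second Theorem of Welfare Economics

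Fix transfers $t\in H$ and fees $v(\xi)\in\mathbb R^J$, $\xi\in\mathfrak D^\circ$. The budget set of consumer $i$ consists of the pairs $(x^i,a^i)\in X^i\times(A^J)^{\mathfrak D_-}$ such that
$$x^i(\xi_0)-e^i(\xi_0)\le z^i(\xi_0;q,a,y)+t^i-\sum_{\xi\in\mathfrak D^\circ}v(\xi)\cdot\big(a^i(\xi)-a^i(\xi_0^-)\big),$$
$$x^i(\xi)-e^i(\xi)\le z^i(\xi;q,a,y)\qquad(\xi\in\mathfrak D^+).$$
Thus each consumer commits at date 0 to his future holdings. He pays $v^j(\xi)$, which may be negative, per share of firm $j$ held at $\xi$. The proceeds go to the initial owners.

**Definition 4.1.** A stock price $q$ and an element $(x,a,y)\in X\times\mathcal A\times Y$ form an *equilibrium with transfers $t$ and fees $v$* if:

(a) each $(x^i,a^i)$ is in the budget set, and no element of this set has its consumption in $\mathcal P^i(x)$;

(b) Equation (3.1) holds;

(c) there are $\pi^i\in\mathbb R^{\mathfrak D}_+$, with $\pi^i(\xi_0)=1$, that satisfy (i), (ii) and (iv) at $(q,x,a,y)$, where $v(\xi_0)=0$.

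When $v=0$, we speak of a *stock market equilibrium with transfers*. Under Assumption P, this is Definition 4.5 of [3], with the initial state price normalized and with short sales possibly allowed. By (3.1), all budget constraints bind at an equilibrium. Hence its allocation is constrained feasible.

**Lemma 4.2.** *Let $(x,a,y)$ be constrained feasible and financed by $q$. If condition (c) holds, then $(q,x,a,y)$ is an equilibrium with fees $v$ and suitable transfers.*

*Proof.* Choose $t^i$ so that the initial budget constraint binds. Then $t\in H$, by (3.1) and because shares sum to one. Let $s^i(\xi)\in\mathbb R^J$ be the slack in (iv). For $(x'^i,a'^i)$ in the budget set, multiply the constraints by $\pi^i(\xi)\ge0$ and add. This gives
$$\pi^i\cdot x'^i\le\omega^i-\sum_{\xi\in\mathfrak D_-}s^i(\xi)\cdot a'^i(\xi)\le\omega^i,$$
where $\omega^i$ does not depend on $(x'^i,a'^i)$. Both inequalities are equalities at $(x^i,a^i)$. By (i), $x'^i\notin\mathcal P^i(x)$. □

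We first achieve aim (1). Note that the initial stock price plays no role in financing an allocation.

**Theorem 4.3.** *Let $T$ be arbitrary, with or without short sales. Let $(\bar x,\bar a,\bar y)$ be constrained Pareto optimal and financed by $\bar q$, and let Assumption P hold. For a suitable value of $\bar q(\xi_0)$, $(\bar q,\bar x,\bar a,\bar y)$ is an equilibrium with transfers and with fees that satisfy*
$$\sum_{\zeta\in\mathfrak D_-,\ \zeta\ge\xi}v^j(\zeta)=\sum_{\zeta>\xi}p^j(\zeta)\bar y^j(\zeta)-p^j(\xi)\bar q^j(\xi)\qquad(\xi\in\mathfrak D^\circ).\tag{4.1}$$
*These fees vanish if and only if the right side is zero for all $j$ and $\xi$, that is, each stock is priced at the Drèze value of its future dividends.*

*Proof.* Apply Proposition 3.2 with $K=\{\xi_0\}$. Replace $\bar q(\xi_0)$ by $\bar q(\xi_0)+v(\xi_0)$, and $v(\xi_0)$ by $0$. Lemma 4.2 gives the equilibrium. Next, multiply (iv) at $\zeta\in\mathfrak D^\circ$ by $\bar a^i_j(\zeta)$, sum over $i$, and use (iii):
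$$v^j(\zeta)=\sum_{\eta\in\zeta^+}p^j(\eta)\big(\bar q^j(\eta)+\bar y^j(\eta)\big)-p^j(\zeta)\bar q^j(\zeta).$$
Summing over $\zeta\ge\xi$ gives (4.1). The last claim follows by backward induction. □

**Remark 4.4.** For $T=1$ there are no fees, and the conclusion is that of [3, Theorem 4.6]. As printed, that theorem does not assume monotonicity, and requires only one consumer to desire the initial good. Neither of our two additions can simply be omitted. Take two nodes, two consumers, $X^i=\mathbb R^2$, $e^i=0$, $Y^1=\{(0,1)\}$ and $A=\mathbb R_+$.

If $u^1=x(0)+x(1)$ and $u^2=x(1)$, giving the firm to consumer 2 is optimal. Yet at any price he wants more shares. If $u^1=u^2=x(0)-x(1)$, every feasible allocation is optimal. Yet the budget inequalities let each consumer gain by lowering $x(1)$.

We turn to aim (2), starting with a result that needs no smoothness.

**Theorem 4.5.** *Let $A=\mathbb R$ and $J\ge\beta$. Let $(\bar x,\bar a,\bar y)$ be constrained Pareto optimal, and let Assumption P hold. Suppose that, for each $\xi\in\mathfrak D^\circ$, $\bar x^i+r1_\xi\in P^i$ for some $i$ and some $r>0$. Then $(\bar x,\bar y)$ is the consumption and production of equilibria with transfers and arbitrarily small fees.*

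*Moreover, let $\pi$ be given by Proposition 3.2 with $K=\mathfrak D_-$, and put*
$$q^*(\xi)=\frac1{\pi^1(\xi)}\sum_{\zeta>\xi}\pi^1(\zeta)\bar y(\zeta)\qquad(\xi\in\mathfrak D_-).\tag{4.2}$$
*If $q^*$ is spanning for $\bar y$, the fees can be taken to be zero.*

*Proof.* Such a $\pi$ exists by Theorem 3.4(a). On $\mathfrak D_-$ the $\pi^i$ coincide, and they are positive by (i) and the desirability assumption. For any stock price $q$, the vector
$$v_q(\xi)=\sum_{\eta\in\xi^+}\pi^i(\eta)\big(q(\eta)+\bar y(\eta)\big)-\pi^i(\xi)q(\xi)$$
does not depend on $i$. At early nodes this follows from (v), and on $\mathfrak D_{T-1}$ from (iv) and (v).

Let $q$ be spanning, with $q(\xi_0)$ chosen so that $v_q(\xi_0)=0$. Lemma 3.3 gives portfolios $a'$ such that $q$ finances $(\bar x,a',\bar y)$. The Drèze prices are the same for $a'$ as for $\bar a$. Indeed, they equal $\pi^1$ on $\mathfrak D_-$, and $a'=\bar a$ on $\mathfrak D_{T-1}$. By Lemma 4.2, $(q,\bar x,a',\bar y)$ is an equilibrium with fees $v_q$. Finally, $v_q$ is continuous in $q$, $v_{q^*}=0$, and spanning prices are dense. □

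For the main theorem, we fix the tree, the preferences, the initial shares and the technologies. The endowments $e^i$ of the consumers and $g^j$ of the firms vary.

**Assumption Y.** For each $j$, $Y^j=Y^j_0+g^j$, where $g^j\in\mathbb R^{\mathfrak D}$ and $Y_0^j$ is non-empty and compact. There is a countable family of Lipschitz maps $\sigma:\mathbb R^{\mathfrak D}\to\mathbb R^{\mathfrak D}$ such that, whenever $p\in N_{Y_0^j}(y)$ and $p(\xi_0)=1$, one has $y=\sigma(p)$ for some member of the family.

This is what we mean by Lipschitz supply. It holds for finite sets, hence for fixed dividends. It also holds for convex bodies with a $C^2$ boundary of positive Gaussian curvature.

Let $\mathcal O(e,g)\subset X$ be the set of consumption allocations of constrained Pareto optima. Let $\mathcal E(e,g)\subset X$ be the set of consumption allocations of stock market equilibria with transfers, for all possible transfers.

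**Theorem 4.6.** *Let $I\ge2$, and let Assumptions U and Y hold.*

(a) *If $A=\mathbb R$ and $J\ge\beta$, then for Lebesgue almost every $(e,g)$,*
$$\dim\big(\mathcal O(e,g)\setminus\mathcal E(e,g)\big)\le I-2-(J-\beta).$$

(b) *If $J<\beta$, with or without short sales, then for Lebesgue almost every $(e,g)$,*
$$\dim\big(\mathcal O(e,g)\cap\mathcal E(e,g)\big)\le I-1-\delta\min\{J,I-1\}.$$

(c) *In all cases, there is a non-empty open set $\Omega$ of parameters, with $e\gg0$, on which $\mathcal H^{I-1}(\mathcal O(e,g))>0$.*

(d) *If $A=\mathbb R_+$ and $T\ge2$, one can choose $\Omega$ so that $\mathcal H^{I-1}\big(\mathcal O(e,g)\setminus\mathcal E(e,g)\big)>0$ on $\Omega$.*

The proof is in Section 5. Assertion (c) is needed because unbounded stock prices may keep the feasible set from being closed, so the existence of optima is not automatic. We do not claim that the bounds in (a) and (b) are always attained.

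Say that the Second Theorem of Welfare Economics *holds generically* if $\mathcal H^{I-1}(\mathcal O(e,g)\setminus\mathcal E(e,g))=0$ for almost every $(e,g)$.

**Corollary 4.7.** *Let $I\ge2$, and let Assumptions U and Y hold. The Second Theorem of Welfare Economics holds generically if and only if $T=1$, or short sales are allowed and $J\ge\beta$.*

*Proof.* Sufficiency follows from Theorem 4.3 and from (a). Necessity follows from (b) and (c) when $J<\beta$, and from (d) when $A=\mathbb R_+$ and $T\ge2$. □

The dimension bounds say more. With short sales and $J\ge\beta+I-1$, *every* optimum of almost every economy is decentralized. If $\delta\min\{J,I-1\}\ge I$, almost every economy has *no* decentralizable optimum. For one firm on a binomial tree, this happens as soon as $2^{T-1}>I$.

We close with the example of [3]. Node 0 has successors 1 and 2, which lead to nodes 3 and 4 respectively. Two consumers have the utility $\prod_\xi x(\xi)$, and
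$$e^1=(2,\tfrac14,\tfrac14,\tfrac12,\tfrac12),\qquad e^2=(2,\tfrac34,\tfrac34,\tfrac12,\tfrac12),\qquad Y^1=\{(-2,1,1,1,1)\}.$$
The optimum is $\bar x^1=\bar x^2=(1,1,1,1,1)$, so all state prices equal 1. In [3] it is financed by $\bar a^1=(1,\frac12,\frac12)$ and $\bar q(1)=\bar q(2)=-\frac12$. Theorem 4.3 supports these portfolios with $\bar q(0)=1$ and fees $v(1)=v(2)=\frac32$.

The same consumption is also financed by
$$q=(4,1,1),\qquad a^1=(\tfrac58,\tfrac12,\tfrac12),\qquad a^2=(\tfrac38,\tfrac12,\tfrac12).$$
Here (iv) holds with $v=0$, so Lemma 4.2 gives a stock market equilibrium with transfers. The obstruction in that example therefore concerns only the portfolios. Those of Theorem 4.6 concern consumption itself.

## 5 Proofs

### 5.1 Proof of Proposition 3.2

We follow the method of [3]. Choose positive multiples $h^i$ of $1_{\xi_0}$, and $\rho>0$, such that the closed ball $\bar B(\bar x^i+h^i,\rho)$ lies in $P^i$. Put $C^i=\overline{P^i}\cap\bar B(\bar x^i,\rho)$. For $x^i\in C^i$ and $0<\varepsilon\le1$, openness and convexity give
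$$x^i+\varepsilon h^i=(1-\varepsilon)x^i+\varepsilon(x^i+h^i)\in P^i.\tag{5.1}$$

Let $Q$ be the space of stock prices. Let $\Theta$ be the space of families $(\theta(\xi))_{\xi\in\mathfrak D}$ with $\theta(\xi)\in H$ on $K$ and $\theta(\xi)=0$ elsewhere. Define
$$C=\prod_iC^i\times\mathcal A\times Y\times Q\times\Theta,\qquad F(x,a,y,q,\theta)=\big(x^i(\xi)-z^i(\xi;q,a,y)-\theta^i(\xi)\big)_{i,\xi}.$$
Equations (3.1) and (3.2) hold exactly when $F=e$ for some $\theta\in\Theta$. So the optimum gives a point of $C$ with image $e$. By (5.1) and optimality, $e-\varepsilon h\notin F(C)$ for $0<\varepsilon\le1$. Theorem 2.1 therefore yields a multiplier $\pi=(\pi^i)\ne0$.

The $x^i$-component of its conclusion says that $\bar x^i$ minimizes $\pi^i\cdot x^i$ on $\overline{P^i}$. By monotonicity, $\pi^i\ge0$. The components in $y$, $q$ and $\theta$ give (ii), (iii) and (v).

The $a$-component says that $(\bar a^i_j(\xi))_i$ maximizes $\sum_ic^i\alpha^i$ on $\{\alpha\in A^I\mid\sum_i\alpha^i=1\}$, where
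$$c^i=\sum_{\eta\in\xi^+}\pi^i(\eta)\big(\bar q^j(\eta)+\bar y^j(\eta)\big)-\pi^i(\xi)\bar q^j(\xi).$$
This gives (iv) with $v^j(\xi)=\max_ic^i$.

If $\pi^i\ne0$, openness of $P^i$ gives (i) for that consumer, and hence $\pi^i(\xi_0)>0$. This applies to at least one consumer, and so, by (v) at $\xi_0$, to all. It remains to divide $(\pi,v)$ by the common value $\pi^i(\xi_0)$. □

### 5.2 Proof of Theorem 3.4

(a) Suppose that $(x,a,y)$ is $\mathfrak D_-$-feasible and $x^i\in P^i$ for all $i$. If $A=\mathbb R$ and $J\ge\beta$, Lemma 3.3 contradicts constrained optimality at once.

Let $J\ge I-1$. The minor of $D(\xi)$ formed by its first $I-1$ rows and columns is a non-zero polynomial on the affine hull of the convex set $\mathcal A$. So there are $a'\in\mathcal A$, arbitrarily close to $a$, whose trade matrices $D'(\xi)$ all have range $H$.

Keep $x'=x$ on $\mathfrak D_-$, and put $x'^i(\eta)=e^i(\eta)+y(\eta)\cdot a'^i(\eta^-)$ on $\mathfrak D_T$. For $a'$ close to $a$, we have $x'^i\in P^i$. At $\xi\in\mathfrak D^\circ$, the vector $\big(x^i(\xi)-e^i(\xi)-y(\xi)\cdot a'^i(\xi^-)\big)_i$ lies in $H$, so it equals $D'(\xi)q(\xi)$ for some $q(\xi)$. Thus $(x',a',y)$ is constrained feasible, a contradiction.

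(b) Suppose that $D(\xi)\kappa=0$ with $\|\kappa\|=1$, and that the $\pi^i(\xi)$ are not all equal. Choose $\theta\in H$ with $\gamma=\sum_i\pi^i(\xi)\theta^i>0$, and put
$$h^i=\big(\gamma/I-\pi^i(\xi)\theta^i\big)1_{\xi_0}+\theta^i1_\xi.$$
Then $\sum_ih^i=0$ and $\pi^i\cdot h^i>0$. After scaling $\theta$ down, $\bar x^i+h^i\in P^i$ for all $i$.

Let $\bar q$ finance the optimum, and let $\mathbf 1=(1,\dots,1)$. For $\zeta\in\mathfrak D_-$, define
$$a^i_\varepsilon(\zeta)=(1-\varepsilon)\bar a^i(\zeta)+\frac\varepsilon I\mathbf 1-\begin{cases}\varepsilon^2\theta^i\kappa&\text{if }\zeta\ge\xi,\\0&\text{otherwise.}\end{cases}$$
For small $\varepsilon>0$, $a_\varepsilon\in\mathcal A$, for both choices of $A$. Let $q_\varepsilon=\bar q$, except that $q_\varepsilon(\xi)=\bar q(\xi)+\varepsilon^{-2}\kappa$. Since $D(\xi)\kappa=0$,
$$q_\varepsilon(\xi)\cdot\big(a^i_\varepsilon(\xi^-)-a^i_\varepsilon(\xi)\big)=(1-\varepsilon)\bar q(\xi)\cdot\big(\bar a^i(\xi^-)-\bar a^i(\xi)\big)+\theta^i+\varepsilon^2\theta^i\,\bar q(\xi)\cdot\kappa.$$

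Put $x^i_\varepsilon=e^i+z^i(\cdot\,;q_\varepsilon,a_\varepsilon,\bar y)$ on $\mathfrak D^+$, and $x^i_\varepsilon(\xi_0)=\bar x^i(\xi_0)+h^i(\xi_0)$. Then $x^i_\varepsilon\to\bar x^i+h^i$ as $\varepsilon\to0$. For small $\varepsilon$, the allocation $(x_\varepsilon,a_\varepsilon,\bar y)$ is constrained feasible and preferred by all, a contradiction. □

### 5.3 Proof of Theorem 4.6

Put $N=|\mathfrak D^+|=\sum_{\xi\in\mathfrak D_-}b(\xi)$ and $r=\min\{J,I-1\}$. The parameter $(e,g)$ ranges over a space of dimension $n=(I+J)(N+1)$. Step 1 is linear algebra. Steps 2 to 4 prove (b), Step 5 proves (a), Steps 6 and 7 prove (c), and Step 8 proves (d).

**STEP 1: A count at one node.** Let $R$ be a $b\times J$ matrix, with rows indexed by $\eta$. Let $\alpha=(\alpha^i_j)$ have entries in $A$, with $\sum_i\alpha^i=\mathbf 1$, and let $S=\{(i,j)\mid\alpha^i_j\ne0\}$ be its support. Let $\Delta_S$ be the space of matrices $d=(d^i_j)$ supported in $S$ with $\sum_id^i=0$. The portfolios with support $S$ lie in a translate of $\Delta_S$. Call $\alpha$ *reduced* for $R$ if the map $\Lambda:d\mapsto(Rd^i)_i$ is injective on $\Delta_S$.

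Any $\alpha$ can be replaced by a reduced portfolio with the same payoffs $R\alpha^i$ and with support contained in $S$. Indeed, if $0\ne d\in\Delta_S$ and $\Lambda d=0$, move to $\alpha+sd$, where $s$ is a number of least modulus that cancels one more entry. No entry changes sign and the support shrinks, so the process stops.

Let $M(R,S)$ be the orthogonal complement of $\Lambda(\Delta_S)$ in $(\mathbb R^b)^I$. Explicitly,
$$M(R,S)=\{m\mid (R^tm^i)_j=(R^tm^k)_j\text{ whenever }(i,j),(k,j)\in S\}.$$
If $\alpha$ is reduced, then
$$\dim M(R,S)=Ib-\dim\Delta_S.\tag{5.2}$$

Now let $V_\eta\subset\mathbb R^I$ be subspaces of codimension at least $r$. We claim that, for reduced $\alpha$,
$$\dim\{m\in M(R,S)\mid(m^i(\eta))_i\in V_\eta\ \text{for all }\eta\}\le Ib-\dim\Delta_S-r\max\{b-J,0\}.\tag{5.3}$$
We may assume $b>J$. The space $G=\ker R^t$ has dimension at least $b-J$. So it projects onto $\mathbb R^B$ for some set $B$ of $b-J$ coordinates. Since $M(R,S)\supset G^I$, the projection of $M(R,S)$ on $(\mathbb R^I)^B$ is onto. The inverse image of $\prod_{\eta\in B}V_\eta$ therefore has codimension at least $r(b-J)$ in $M(R,S)$, which proves (5.3).

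**STEP 2: The conditions at an optimal equilibrium.** Let $x\in\mathcal O(e,g)\cap\mathcal E(e,g)$, and let $(q,x,a,y)$ be a corresponding equilibrium. Let $\pi^i\in\Pi$ be the normalized gradients at $x$. For $\xi\in\mathfrak D_-$, let $R_\xi$ be the matrix with rows $q(\eta)+y(\eta)$, $\eta\in\xi^+$, and put $m^i_\xi=(\pi^i(\eta)/\pi^i(\xi))_{\eta\in\xi^+}$. Let $S(\xi)$ be the support of $a(\xi)$. Condition (iv) with $v=0$ gives
$$q^j(\xi)=(R_\xi^tm^i_\xi)_j\qquad\text{for }(i,j)\in S(\xi).\tag{5.4}$$

Replace each $a(\xi)$ by a portfolio reduced for $R_\xi$, as in Step 1. Equation (5.4) persists on the new support. The payoffs $R_\xi a^i(\xi)$ do not change, and neither do the costs $q(\xi)\cdot a^i(\xi)=m^i_\xi\cdot R_\xi a^i(\xi)$. So the new triple, still written $(x,a,y)$, is financed by $q$. It is constrained Pareto optimal, since $x\in\mathcal O(e,g)$.

Proposition 3.2 and Theorem 3.4(b) apply to this triple, with the same $\pi^i$. In particular, (ii) holds. For $\eta\in\mathfrak D^\circ$, let $L(\eta)$ be the range of $D(\eta)$ if this matrix has rank $J$, and let $L(\eta)=H$ otherwise. This space depends only on $a$, and its dimension is at least $r$. We have obtained:

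1. $a(\xi)$ is reduced for $R_\xi$, for all $\xi\in\mathfrak D_-$;
2. $m_\xi\in M(R_\xi,S(\xi))$, for all $\xi\in\mathfrak D_-$;
3. $(\pi^i(\eta))_i$ is orthogonal to $L(\eta)$, for all $\eta\in\mathfrak D^\circ$.

**STEP 3: The dimension of their solution set.** Fix one of the finitely many families of supports $(S(\xi))_\xi$. Let $\Sigma$ be the set of all $(R,a,\pi)\in\mathbb R^{JN}\times\mathcal A\times\Pi^I$ that have these supports and satisfy conditions 1 to 3. It is semi-algebraic. Its projection on the variables $(R,a)$ has dimension at most $JN+\sum_\xi\dim\Delta_{S(\xi)}$.

Now add the blocks $(\pi^i(\eta))_{i,\,\eta\in\xi^+}$ one at a time, taking the nodes $\xi$ in order of date. When the block of $\xi$ is added, the positive numbers $\pi^i(\xi)$ are already fixed. So the block corresponds to $m_\xi$ by a linear bijection.

If $\xi$ is early, condition 3 confines each $(m^i_\xi(\eta))_i$ to a fixed subspace of codimension at least $r$, and (5.3) bounds the dimension of the fiber. If $\xi\in\mathfrak D_{T-1}$, we use (5.2). We add these bounds by Proposition 2.2(a). The terms $\dim\Delta_{S(\xi)}$ cancel, and
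$$\dim\Sigma\le(I+J)N-r\delta.$$

**STEP 4: Recovering the economy.** Complete $(R,a,\pi)$ with the following $2I+J-1$ numbers:
$$w^i=u^i(x^i)\ \ (1\le i\le I),\qquad y^j(\xi_0)\ \ (1\le j\le J),\qquad e^i(\xi_0)\ \ (2\le i\le I).\tag{5.5}$$
These data determine, in turn:

- $q$, by (5.4), and $y$ on $\mathfrak D^+$, by subtracting $q$ from the rows of $R$;
- the consumptions $x^i=\chi^i(\pi^i,w^i)$;
- the remaining coordinates of $e$, by (3.2) and (3.1);
- $g^j=y^j-\sigma^j(p^j)$, by (ii), for some map $\sigma^j$ of Assumption Y.

For fixed supports and fixed maps $\sigma^j$, these formulas are locally Lipschitz. There are countably many such choices. Hence the set of all $(e,g,x)$ with $x\in\mathcal O(e,g)\cap\mathcal E(e,g)$ has dimension at most
$$(I+J)N-r\delta+2I+J-1=n+I-1-r\delta.$$
Proposition 2.3 gives (b).

**STEP 5: Assertion (a).** If $T=1$, then $\mathcal O\subset\mathcal E$ by Theorem 4.3. Let $T\ge2$, and let $(x,a,y)$ be a constrained optimum with $x\notin\mathcal E(e,g)$. By Theorem 4.5, the price $q^*$ defined by (4.2) from $\pi$ and $y$ is not spanning.

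Let $R_\xi$ now have rows $q^*(\eta)+y(\eta)$. For $b\le J$, the $b\times J$ matrices of rank less than $b$ have codimension $J-b+1$. So $R$ lies in a fixed algebraic set of dimension at most $JN-(J-\beta+1)$.

The allocation is $\mathfrak D_-$-optimal by Theorem 3.4(a). It remains so when each $a(\xi)$, $\xi\in\mathfrak D_{T-1}$, is replaced by a reduced portfolio. After this replacement, apply Proposition 3.2 with $K=\mathfrak D_-$. Then (ii) holds, the $\pi^i$ coincide on $\mathfrak D_-$, and $m_\xi\in M(R_\xi,S(\xi))$ for $\xi\in\mathfrak D_{T-1}$.

For fixed supports on $\mathfrak D_{T-1}$, we use the following data besides $R$:

- the common state prices on $\mathfrak D^\circ$, which contribute $|\mathfrak D^\circ|$ dimensions;
- the pairs $(a(\xi),m_\xi)$, $\xi\in\mathfrak D_{T-1}$, which contribute at most $I|\mathfrak D_T|$ by (5.2);
- the endowments $e^i(\xi)$, $i\ge2$, $\xi\in\mathfrak D^\circ$, which contribute $(I-1)|\mathfrak D^\circ|$;
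- the numbers (5.5).

Together with $R$, they range over a semi-algebraic set of dimension at most
$$(I+J)N-(J-\beta+1)+2I+J-1=n+I-2-(J-\beta).$$

They determine $q^*(\xi)=R_\xi^tm^1_\xi$, and then $y$ and $x$. They determine $e$ through (3.1) on $\mathfrak D_-$ and (3.2) on $\mathfrak D_T$. They determine the Drèze prices, which involve no early portfolio, and hence $g$, up to the choice of the maps $\sigma^j$. The formulas are again locally Lipschitz, and Proposition 2.3 gives (a).

**STEP 6: A reference economy.** The support functions of the compact sets $Y_0^j$ are homogeneous and differentiable almost everywhere. So there is $\bar\pi\in\Pi$ such that $\bar\pi\cdot y^j$ has a unique maximizer $\hat y^j$ on each $Y_0^j$. Fix $\bar w^i\in u^i(X^i)$ and put $\bar x^i=\chi^i(\bar\pi,\bar w^i)$.

Let $Z$ be the set of pairs $(z,y)\in(\mathbb R^{\mathfrak D^+})^I\times(\mathbb R^{\mathfrak D^+})^J$ such that, for some stock price $q$ and some $a\in\mathcal A$, $z^i=z^i(\cdot\,;q,a,y)$ on $\mathfrak D^+$ for all $i$. It is a semi-algebraic cone. Let $W$ be the open cone defined by $y\gg0$ and, in the case of (d), by the further inequality
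$$\sum_{\xi\in\mathfrak D^+}\bar\pi(\xi)z^1(\xi)<0.\tag{5.6}$$
The set $Z\cap W$ is non-empty. To meet (5.6), let consumer 2 hold all shares at $\xi_0$, let consumer 1 hold them afterwards, and take the stock prices of date 1 large. This is possible because $T\ge2$.

By Proposition 2.2(b), some $(\bar z,\bar y)\in Z\cap W$ has a compact neighborhood $U\subset W$ with $Z\cap U$ closed. Let $(\bar q,\bar a)$ generate this pair. Extend $\bar z$ and $\bar y$ by zero at $\xi_0$, and define
$$\bar e^i=\bar x^i-\bar z^i,\qquad\bar g^j=\bar y^j-\hat y^j.$$
After scaling $\bar z$, $\bar y$, $\bar q$ and $U$ down, we may assume $\bar e\gg0$. In the economy $(\bar e,\bar g)$, the allocation $(\bar x,\bar a,\bar y)$ is constrained feasible.

**STEP 7: Optima in nearby economies.** Call $(x,y)\in X\times Y$ a *feasible pair* if (3.1) holds and the restriction of $(x-e,y)$ to $\mathfrak D^+$ lies in $Z$. These are exactly the pairs that come from constrained feasible allocations.

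Choose a compact neighborhood $V$ of $(\bar x,\bar y)$ with the following properties, for all $(x,y)\in V$ and all $e$ near $\bar e$. First, $x\gg0$. Second, the restriction of $(x-e,y)$ lies in $U$. Third, in the case of (d),
$$\sum_{\xi\in\mathfrak D^+}\pi^1(\xi)\big(x^1(\xi)-e^1(\xi)\big)<0,\tag{5.7}$$
where $\pi^1$ is the normalized gradient at $x^1$. For such $e$, the feasible pairs in $V$ form a compact set.

For $s\in\mathbb R^I$, put $\varphi_s(x)=\min_i(u^i(x^i)-s^i)$. We claim that there is $\varepsilon>0$ such that, for $(e,g,s)$ within $\varepsilon$ of $(\bar e,\bar g,\bar w)$, every feasible pair with $\varphi_s(x)\ge-\varepsilon$ lies in $V$.

Otherwise, letting $\varepsilon\to0$ gives a sequence of such pairs outside $V$. It is bounded, by (3.1), the positivity of consumption and the compactness of the $Y_0^j$. Let $(x,y)$ be a cluster point. It satisfies (3.1) for $\bar e$, and $y^j\in Y_0^j+\bar g^j$. Since upper contour sets are closed, $x\in X$ and $u^i(x^i)\ge\bar w^i$. Therefore
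$$\bar\pi\cdot x^i\ge\bar\pi\cdot\bar x^i\quad\text{and}\quad\bar\pi\cdot y^j\le\bar\pi\cdot\bar y^j\qquad\text{for all }i,j.$$
By (3.1), all these are equalities. By uniqueness, $(x,y)=(\bar x,\bar y)$, which is impossible. This proves the claim.

Next, keep $(\bar q,\bar a)$, take $y^j=\hat y^j+g^j$, and define future consumption by (3.2). At $\xi_0$, keep $\bar x^i(\xi_0)$ for $i\ge2$ and give the rest to consumer 1. This pair tends to $(\bar x,\bar y)$ as $(e,g)\to(\bar e,\bar g)$. So there is an open neighborhood $\Omega\times\Omega'$ of $((\bar e,\bar g),\bar w)$ on which $e\gg0$, the properties of $V$ and the claim hold, and some feasible pair has $\varphi_s>-\varepsilon$.

Fix $(e,g)\in\Omega$. For each $s\in\Omega'$, compactness now shows that $\varphi_s$ attains its maximum over all feasible pairs. Let $\mathcal M$ be the set of maximizing consumptions, as $s$ ranges over $\Omega'$. Clearly $\mathcal M\subset\mathcal O(e,g)$.

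At a maximizer, the numbers $u^i(x^i)-s^i$ are all equal, since otherwise a small transfer at $\xi_0$ would raise their minimum. So $(u^i(x^i))_i$ and $s$ have the same orthogonal projection on $H$. Thus a locally Lipschitz image of $\mathcal M$ contains a non-empty open subset of $H$. Hence $\mathcal H^{I-1}(\mathcal M)>0$, which proves (c).

**STEP 8: Assertion (d).** It suffices to show that $\mathcal M\cap\mathcal E(e,g)=\emptyset$. Suppose that $(q,x,a,y)$ is a stock market equilibrium with transfers and $x\in\mathcal M$. Then $(x,y)$ is a feasible pair with $\varphi_s(x)>-\varepsilon$ for some $s\in\Omega'$, so it lies in $V$. In particular, $y\gg0$ on $\mathfrak D^+$.

Backward induction in (iv), with $v=0$, gives $q\ge0$. The equalities in (iv) and the binding budget constraints make the following sum telescope:
$$\sum_{\xi\in\mathfrak D^+}\pi^1(\xi)\big(x^1(\xi)-e^1(\xi)\big)=q(\xi_0)\cdot a^1(\xi_0).$$
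The right side is non-negative, because short sales are forbidden. This contradicts (5.7). □
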